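\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{principle}{Principle}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\An}{\mathrm{An}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OHP}{\textbf{Original HP}}
\newcommand{\UHP}{\textbf{Updated HP}}
\newcommand{\MHP}{\textbf{Modified HP}}
\newcommand{\Def}[1]{\textbf{Def~#1}}
\newcommand{\again}[2]{\medskip\noindent\textbf{#1:} \emph{#2}}

\begin{document}

\title{Causal Sufficiency and the Invariant Content\\ of Actual Causation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Halpern \& Pearl (HP) definitions of actual causation grew out of the idea that a cause is a {\em Necessary Element of a Sufficient Set} (NESS). Their verdicts are known to change when variables are added to a model. This paper determines exactly how they can change, and the answer leads back to NESS. Suppose that variables are added without disturbing any counterfactual, or any relation of causal sufficiency between actual events. Then a set of ancestors of the effect can be turned into the set of its original HP causes iff it meets every NESS cause, and in that case all three HP definitions can be made to agree on it. So NESS causation is precisely the part of original HP causation that a modeler cannot remove. The NESS definition singled out in this way is a slight correction of one proposed by Beckers. It is also the only definition that satisfies three general principles. Lastly, every model has a single refinement on which all three HP definitions coincide with Wright's version of NESS, in all contexts and for all effects.
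\end{abstract}

\section{Introduction}

When \cite{pearl} set out to define actual causation in causal models, he began from the idea that a cause is a Necessary Element of a Sufficient Set for its effect \citep{wright88}. The three {\em HP definitions} that descend from his proposal \citep{hp01,hp05,halpern15} were shaped mostly by examples. \cite{beckers} returned to the starting point. He built twelve definitions out of six notions of causal sufficiency and two notions of necessity, found the latest HP definition among them but not the other two, and recommended a different one, which he calls \Def{2}.

This leaves two questions open. First, what do the older HP definitions have to do with NESS? Second, is there a reason for preferring one NESS definition that does not once more come down to examples? The second question is pressing, because an example rarely ends a dispute. Faced with an unwelcome verdict, a defender of the HP definitions can reply that the model was too coarse, add some variables, and obtain the opposite verdict. \cite{stability} disposes of a whole series of counterexamples in this manner. Until we know the limits of this reply, we do not know what the HP definitions commit us to.

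I show that finding those limits answers both questions. Call an extension of a model {\em faithful} if it preserves the counterfactuals and the ancestral relations between the old variables, and if actual events that were causally sufficient for another one remain so. The main result, Theorem \ref{thm:main}, says the following.
\begin{quote}
A set of ancestors of $Y$ is the set of original HP causes of $Y=y$ in some faithful extension iff it meets every NESS cause of $Y=y$ in the model we started with.
\end{quote}
The modeler must therefore respect the NESS causes, and need respect nothing else. The theorem holds for all finite acyclic models. It also holds for any other choice of sufficient sets to be preserved, provided that NESS is read with the same choice.

Nothing in the notion of a faithful extension says how necessity is to be understood, so the theorem settles that matter for us. It selects a close relative of \Def{2} that is not among Beckers' twelve, and that I call \Def{13}. Two further results complete the picture. Theorem \ref{thm:unique} characterizes \Def{13} by three principles that do not mention the HP definitions. Theorem \ref{thm:wright} concerns the transitive version of NESS due to \cite{wright11}, which was offered as a rival to counterfactual accounts. Every model has one extension on which all three HP definitions return exactly Wright's verdicts.

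The closest earlier work is that of \cite{stability}. He introduces conservative extensions, shows that they can remove those original HP causes which the updated definition rejects, and shows that a verdict can alternate forever along a sequence of them. His device of adding a variable whose actual value defeats a witness underlies my constructions as well. The demand that extensions preserve causal sufficiency is adapted from \cite{equivalent}, and \cite{gallow} builds a theory around a different demand of model-invariance. HP causes and sufficient sets have also been compared within a fixed model: by \cite{halpern08} under special conditions on the model, by \cite{caltais} for fault trees, and by \cite{kunnemann} and \cite{duchen}, who observe a duality between sufficient sets and sets on which the effect depends. The duality found here is of another kind, as it relates the NESS causes of one model to the HP causes of all of its extensions.

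Sections \ref{sec:sem} and \ref{sec:hp} recall causal models and the HP definitions. Section \ref{sec:ness} introduces \Def{13}, and Section \ref{sec:main} presents the main result. Section \ref{sec:principles} gives the three principles, and Section \ref{sec:wright} deals with Wright's definition. All proofs are collected in the Appendix.

\section{Structural Equations}\label{sec:sem}

A {\em causal model} $M$ has finitely many exogenous and endogenous variables, each with a finite range of at least two values. Each endogenous variable $V$ has an equation $V=F_V$, where $F_V$ is a function of the other variables. Those on which it really depends are the {\em parents} of $V$, and the parent relation is assumed to be acyclic. By a variable I mean an endogenous one. $\An(V)$ is the set of variables that are ancestors of $V$, which does not include $V$ itself.

A {\em context} $\vec u$ gives values to the exogenous variables. An {\em intervention} $J=(\vec W\gets\vec w)$ replaces the equations for $\vec W$ with constants. Given a context and an intervention the equations have a unique solution, and $[J]\varphi$ says that $\varphi$ is true in it. Until Section \ref{sec:wright} I fix a context and substitute it into the equations, so that models have no exogenous variables.\footnote{Nothing is lost by this. An extension built for one context becomes a conservative extension in all contexts if we use the old equations in the other ones.}

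The {\em actual} value $v^*$ of $V$ is its value in the absence of interventions, and to {\em hold} $V$ is to set it to $v^*$. A {\em state} $s$ is any assignment of values to all variables. A variable $V$ is {\em actual in $s$} if $s(V)=v^*$, and a set is actual in $s$ if its members are. $V$ {\em obeys its equation in $s$} if $s(V)=F_V(s)$. For each $V$ we pick some value $\bar v\neq v^*$.

Candidate causes $\vec X=\vec x$ and effects $Y=y$ are always taken to be actual, with $Y\notin\vec X$. A contrast $\vec x'$ may be any setting of $\vec X$.

\section{The HP Definitions}\label{sec:hp}

Each of the following definitions says that $\vec X=\vec x$ causes $Y=y$ iff $\vec X$ satisfies a condition AC2 and no proper subset of $\vec X$ does.

\begin{definition}\label{def:hp}
AC2 for \OHP\ requires a contrast $\vec x'$ and a {\em witness} $\vec W\gets\vec w$, with $\vec W$ disjoint from $\vec X$, such that
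\begin{description}
\item[{\rm AC2(a).}] $[\vec X\gets\vec x',\vec W\gets\vec w]Y\neq y$.
\item[{\rm AC2(b).}] $[\vec X\gets\vec x,\vec W\gets\vec w,\vec Z\gets\vec z^*]Y=y$ for all $\vec Z$ disjoint from $\vec X\cup\vec W$.
\end{description}
\UHP\ adds that the formulas in AC2(b) remain true when any part of $\vec W\gets\vec w$ is dropped. \MHP\ requires AC2(a) with $\vec w=\vec w^*$, which makes AC2(b) automatic.
\end{definition}

As is customary, I say that a variable $X$ {\em counts as a cause} if $X=x$ is a cause or, in the case of \MHP, a part of one. We need two known facts \citep[Theorem 2.2.3]{book}. First, whatever counts as a cause under \MHP\ does so under \UHP, and hence under \OHP. Second, every \OHP\ cause is a singleton.

\section{Sufficiency and Necessity}\label{sec:ness}

\subsection{Strong Sufficiency}

Following \cite{beckers}, a setting $\vec E=\vec e$ is {\em strongly sufficient} for $Y=y$ along a network $\vec N$, where $Y\in\vec N$ and $\vec N\cap\vec E=\emptyset$, if there is a setting $\vec n$ that includes $Y=y$ such that $[\vec E\gets\vec e,\vec C\gets\vec c]\vec N=\vec n$ for all settings $\vec c$ of the remaining variables $\vec C$.

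Two of his definitions are based on this notion. For both, AC2 requires $\vec W$ and $\vec N$ such that $(\vec X=\vec x,\vec W=\vec w^*)$ is strongly sufficient for $Y=y$ along $\vec N$. \Def{2} adds that for some $\vec x'$, the setting $(\vec X=\vec x',\vec W=\vec w^*)$ is not strongly sufficient for $Y=y$ along any subset of $\vec N$. \Def{8} demands the same of the setting $\vec W=\vec w^*$. For single events, \Def{2} implies \Def{8}.

It will be useful to describe strong sufficiency one equation at a time. Doing so also makes room for the view that only some sufficient sets correspond to causal laws.

\begin{definition}
A set $\vec S\subseteq\An(V)$ {\em suffices} for $V$ if $F_V(s)=v^*$ for each state $s$ in which $\vec S$ is actual. A {\em system of laws} $\LL$ selects for each $V$ one or more sets that suffice for it, called its {\em laws}. The {\em strong laws} are all such sets. The {\em weak laws} are just the sets $\An(V)$.

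An {\em $\LL$-process} for $Y$ is a pair $(\vec I,\vec N)$ of disjoint sets such that $Y\in\vec N$ and each member of $\vec N$ has a law included in $\vec I\cup\vec N$. A {\em process} is an $\LL$-process for the strong laws.
\end{definition}

\begin{proposition}\label{pro:process}
(i) Let $(\vec I,\vec N)$ be a process. If $\vec I$ is actual in $s$, and each member of $\vec N$ is actual in $s$ or obeys its equation in $s$, then $\vec N$ is actual in $s$. (ii) $(\vec I,\vec N)$ is a process for $Y$ iff the actual setting of $\vec I$ is strongly sufficient for $Y=y$ along $\vec N$.
\end{proposition}

\subsection{A Thirteenth Definition}

\begin{definition}\label{def:ness}
$\vec X$ satisfies AC2 for $\LL$ if the other variables can be partitioned into $\vec W$, $\vec N$, and $\vec C$ such that
\begin{description}
\item[{\rm AC2(a).}] $[\vec X\gets\vec x',\vec W\gets\vec w^*,\vec C\gets\vec c]Y\neq y$ for some $\vec x'$ and $\vec c$.
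\item[{\rm AC2(b).}] $(\vec X\cup\vec W,\vec N)$ is an $\LL$-process for $Y$.
\end{description}
A minimal such $\vec X$ is an {\em $\LL$-cause} of $Y=y$. \Def{13} is the definition obtained from the strong laws.
\end{definition}

In words, the actual values of $\vec X$ and $\vec W$ guarantee the effect whatever is done to $\vec C$, and the guarantee is lost when $\vec x$ is replaced with $\vec x'$. The difference with \Def{2} is small. For \Def{2} it is enough that $\vec x'$ fails to fix the values of a network that leads to the effect. For \Def{13} the effect itself has to be at risk.

\begin{proposition}\label{pro:relations}
(i) For the weak laws, the $\LL$-causes are the \MHP\ causes. (ii) AC2 for any $\LL$ implies AC2 for \Def{13}, which implies AC2 for both \OHP\ and \Def{2}.
\end{proposition}

So on single events \Def{13} agrees with \Def{2} whenever \Def{2} says no, and whenever \MHP\ accepts the event as a cause by itself. They also agree if the only path from $X$ to $Y$ is a single edge, because \Def{2} can then take $\vec N=\{Y\}$ \citep[Section 6]{beckers}. This covers the disputed verdicts in the cases of switching, preemption, trumping, and voting that Beckers uses to support \Def{2}, and in his six variations on $Y=(X\land D)\lor A$. The two part ways on his example of a \Def{2} cause on which the effect does not depend under any intervention.

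\section{Adding Variables}\label{sec:main}

\subsection{The Limits of Refinement}

\begin{definition}
A {\em refinement} of $M$ is a model $M'$ that has the variables of $M$ (the {\em old} ones) with the same ranges, and possibly some {\em new} ones, such that
\begin{itemize}
\item each intervention on old variables gives the old variables the same values in $M'$ as in $M$, and
\item no old variable gains an old ancestor.
\end{itemize}
$M'$ {\em respects} $\LL$ if for each old $V$ and each law $\vec S$ for $V$, the setting $\vec S=\vec s^*$ is strongly sufficient for $V=v^*$ in $M'$ along a network that consists of $V$ and new variables. $M'$ is {\em faithful} if it respects the strong laws.
\end{definition}

The first clause says that $M'$ is a conservative extension. Every refinement respects the weak laws, along the network formed by $V$ and its new ancestors. Faithfulness asks for more. If $M$ says that either of two throws suffices to break a bottle, then a refinement may reveal that one rock arrived first, but a faithful refinement may not.

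\begin{theorem}\label{thm:main}
Let $\LL$ be a system of laws for $M$, and let $\vec K\subseteq\An(Y)$. The following are equivalent.
\begin{itemize}
\item[(a)] $\vec K$ contains a member of every $\LL$-cause of $Y=y$ in $M$.
\item[(b)] In some refinement that respects $\LL$, $\vec K$ is the set of old variables that count as causes of $Y=y$ under \OHP.
\item[(c)] In some refinement that respects $\LL$, $\vec K$ is the set of old variables that count as causes of $Y=y$ under each of the three HP definitions.
\end{itemize}
Moreover, $|\An(Y)|+4$ new variables are enough.
\end{theorem}

The work lies in going from (a) to (c). We have to defeat every witness for every variable outside of $\vec K$, while each variable added for that purpose can itself be used in new witnesses. The construction gives each equation a variable that records which of its ancestors are not actual. A witness that leaves a record alone can be tested by holding that record. A witness that fixes a record gives itself away, because the record cannot be correct both before and after we change the candidate cause.

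\begin{corollary}\label{cor:core}
The $\LL$-causes of $Y=y$ are exactly the minimal sets of old variables that contain an \OHP\ cause of $Y=y$ in every refinement that respects $\LL$. In particular, $X=x$ causes $Y=y$ according to \Def{13} iff it does so according to \OHP\ in every faithful refinement.
\end{corollary}

This is the sense in which \OHP\ does express the NESS intuition. The corollary also locates the disagreement between \MHP\ and \Def{13}. Both state what is invariant in \OHP, the former when only the counterfactuals of a model are taken seriously, and the latter when its sufficient sets are too.

\begin{example}\label{ex:gun}
A prisoner dies if $X$ loads the gun of $D$ and $D$ shoots, or if $A$ shoots: $Y=(X\land D)\lor A$ \citep{hp05}. Let $X=A=1$. If $D=0$, then $\{A\}$ is the only \Def{13} cause. \OHP\ notoriously accepts $X=1$ as well, and the theorem says that this verdict can be removed. If $D=1$, then each of $\{X\}$, $\{D\}$, and $\{A\}$ is a \Def{13} cause, and no faithful refinement removes any of them. For the weak laws the causes are then $\{A,X\}$ and $\{A,D\}$. The smallest sets that meet both are $\{A\}$ and $\{X,D\}$, corresponding to the two ways in which one shot might preempt the other.
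\end{example}

The next example shows what it means for a cause to have several conjuncts. It also shows that the theorem cannot be extended to all effects at once.

\begin{example}\label{ex:two}
Let $X$ and $Z$ be binary with actual value $0$, and let $A=2X+Z$, $B=\max(A,1)$, and $Y=1$ iff $B\neq3$. The \Def{13} causes of $Y=1$ are $\{A\}$, $\{B\}$, and $\{X,Z\}$. So one of $X$ and $Z$ is bound to be an \OHP\ cause of $Y=1$, but either of them can be removed. The \Def{13} causes of $B=1$ are $\{A\}$ and $\{X\}$, so $Z$ can be removed as a cause of $B=1$.

Take a faithful refinement that does the latter. In it we have $B=1$ under $Z\gets1$, whichever other variables are held. Since $\{B\}$ suffices for $Y$ in $M$, Proposition \ref{pro:process} gives $Y=1$ under all of these interventions. But then $Z\gets1$ is a witness for $X=0$ causing $Y=1$.
\end{example}

\subsection{\UHP\ and \MHP}

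Clause (b) cannot be stated for the other two HP definitions without further ado. If we add the equation $D=A$ to Example \ref{ex:gun}, then both reject $X=1$, although it is a \Def{13} cause. This difference disappears once interventions are themselves represented by variables, in the manner of \cite{pearl}. Given a model $M$, let $M^+$ have an additional binary variable $H_J$ with equation $H_J=0$ for each intervention $J$ on $M$. If $H_J$ is the only one of these with value $1$, then the variables set by $J$ take the values that $J$ prescribes. In all other cases a variable follows its old equation.

\begin{proposition}\label{pro:plus}
Take any one of the HP definitions. Clause (a) of Theorem \ref{thm:main} holds iff for some refinement $M'$ that respects $\LL$, $\vec K$ is the set of variables of $M$ that count as causes of $Y=y$ in $(M')^+$.
\end{proposition}

\subsection{\Def{2} and \Def{8}}

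We can also say where the additional verdicts of \Def{2} and \Def{8} come from. Let $M^\bot$ be the result of giving each variable a new value $\bot$, for ``unsettled'', which behaves as in the strong logic of \cite{kleene}. That is, a {\em completion} of a state replaces each $\bot$ with an ordinary value, and the equation for $V$ returns $v$ if $F_V$ returns $v$ on all completions, and $\bot$ if there is no such $v$. Let $M^\bot_X$ be the same, except that $X$ keeps its range and its equation returns $x$ in place of $\bot$.\footnote{\cite{nondet} likewise connects actual causation to dependence in models that leave some values undetermined.}

\begin{proposition}\label{pro:kleene}
$X=x$ causes $Y=y$ in $M$ according to \Def{2} iff it does so according to \OHP\ in every faithful refinement of $M^\bot_X$. The same holds for \Def{8} and $M^\bot$.
\end{proposition}

So these definitions describe invariants of \OHP\ too, but for models that contain more possibilities than the one we wrote down.

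\section{Three Principles}\label{sec:principles}

Someone who has no sympathy for \OHP\ may not care about its invariants. I now give a second route to \Def{13}. In this section causes are single events, and a definition is any way of assigning verdicts to models and pairs of variables.

\cite{lewis} suggested that a process is causal if it exhibits counterfactual dependence in suitable surroundings (see also \citealp{hall}). Here is a version of that idea.

\begin{principle}[{\bf Quasi-Dependence}]
Let $(\vec I,\vec N)$ be a process for $Y$ in $M$, with $X\in\vec I$. Let $\tilde M$ have the same variables as $M$, the same equations for $\vec N$, and constant equations that give $\vec I$ its actual values. If $Y=y$ counterfactually depends on $X=x$ in $\tilde M$, then $X=x$ causes $Y=y$ in $M$.
\end{principle}

The second principle is the property that \cite{beckers} calls being strongly counterfactual. All HP definitions have it.

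\begin{principle}[{\bf Strong Counterfactuality}]
If $X=x$ causes $Y=y$, then there are a value $x'$ and an intervention $J$ on other variables such that $[J,X\gets x]Y=y$ and $[J,X\gets x']Y\neq y$.
\end{principle}

The third is a lesson of preemption. Call a state $s$ an {\em idle backup} for $V$ if $F_V(s)=v^*$, although no set that suffices for $V$ is actual in $s$. It represents a way of bringing about $V=v^*$ that was not in fact used. In Example \ref{ex:gun} with $D=0$, a state with $X=D=1$ and $A=0$ is an idle backup for $Y$. A gun that was never fired could have been jammed without exonerating anyone.

\begin{principle}[{\bf Idle Backups}]
Let $M^-$ differ from $M$ only in the values that equations return on their idle backups. If $X=x$ causes $Y=y$ in $M$, then it does so in $M^-$.
\end{principle}

\begin{theorem}\label{thm:unique}
Every definition that satisfies {\bf Strong Counterfactuality} and {\bf Idle Backups} implies \Def{13}. Moreover, \Def{13} is the only definition that satisfies all three principles, and no two of them are enough to determine it.
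\end{theorem}

{\bf Quasi-Dependence} does little more than restate that \Def{13} is sufficient for causation. The substance lies in the first claim. Two modest principles force every cause to be a necessary element of a sufficient set, in exactly the sense of Definition \ref{def:ness}.

The proof also addresses a worry about Theorem \ref{thm:main}, namely that its new variables are artificial. Say that a new variable {\em names a backup} for $V$ if it is binary, it indicates whether some non-actual setting of ancestors of $V$ that guarantees $F_V=v^*$ obtains, and its only role is to produce $V=v^*$ when it is $1$. A variable for ``$D$ shoots a loaded gun'' is of this kind.

\begin{proposition}\label{pro:backup}
If $X=x$ does not cause $Y=y$ according to \Def{13}, then all HP definitions reject it in a faithful refinement whose new variables all name backups.
\end{proposition}

\section{Wright's Definition}\label{sec:wright}

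Example \ref{ex:two} shows that we cannot choose the causes of different effects independently. Nevertheless, there is a version of NESS that the HP definitions can match everywhere at once. In this section the context varies. As in \cite{beckers}, exogenous variables occur only in equations of the form $V=U$, and such $V$ are called {\em roots}.

A {\em prime condition} for a non-root $V$ is a minimal consistent conjunction of atoms $P=p$, with $P$ a parent of $V$, that fixes the value of $F_V$. Say that $X$ is a {\em Wright cause} of $Y$ in $(M,\vec u)$ if there is a sequence of variables from $X$ to $Y$, each of which occurs in a true prime condition for the next. This is the formalization of \cite{wright11} given by \cite{cness}.

\begin{theorem}\label{thm:wright}
For every model $M$ there is a model $M^\natural$, obtained by inserting binary variables between each old variable and its parents, such that in every context $\vec u$ it is a faithful refinement of $M$ and the following holds. For all distinct old $X$ and $Y$, and for each of \OHP, \UHP, \MHP, \Def{2}, \Def{8}, and \Def{13}, $X$ counts as a cause of $Y=y$ in $(M^\natural,\vec u)$ iff $X$ is a Wright cause of $Y$ in $(M,\vec u)$.
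\end{theorem}

The obvious attempt is to write each equation in disjunctive normal form and give each disjunct a variable, as \cite{stability} does in several examples. \cite{caltais} show that this aligns HP causes with minimal sufficient sets when a fault tree's top event occurs. It fails in general, since it treats the two values of the effect differently. For $Y=(A\land B)\lor(A\land C)$ with $A=B=0$ and $C=1$, it leaves $B=0$ as an \OHP\ cause of $Y=0$, although the only true prime condition is $A=0$. The model $M^\natural$ handles all values simultaneously.

The theorem does not recommend Wright's verdicts, which are transitive and therefore treat switches as causes. By Corollary \ref{cor:core}, those of them that go beyond \Def{13} can be removed by refining $M$ differently. What it shows is that Wright's account of a model is always a counterfactual account of a more detailed one.

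\section{Conclusion}

I have determined which verdicts of \OHP\ on a given effect can be reached by adding variables. The only constraint is that each NESS cause be represented, where sufficiency is understood in whatever sense the added variables are required to preserve. Within that constraint, all three HP definitions can be made to agree. If only counterfactuals are preserved, the NESS causes are those of \MHP. If strong sufficiency is preserved, they are those of \Def{13}, which is also the one definition of single causes that satisfies our three principles. Neither argument relies on intuitions about examples, and both end up very close to the definition that Beckers reached with their help.

\appendix
\section{Appendix}

Unless stated otherwise, inductions proceed along an ordering of the variables in which parents precede their children.

\section*{Sufficiency and Necessity}

\again{Proposition \ref{pro:process}}{The inputs of a process keep its network actual, and processes correspond to strong sufficiency of actual settings.}

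\begin{proof}
(i) follows by induction. If $V\in\vec N$ obeys its equation, then it has a law that consists of earlier members of $\vec I\cup\vec N$. These are actual, and hence so is $V$.

(ii) One direction follows from (i). For the other, choosing $\vec c=\vec c^*$ shows that $\vec n=\vec n^*$. Each state in which $\vec I\cup\vec N$ is actual is then the solution under one of the interventions considered, so the members of $\vec N$ obey their equations in it. Hence $(\vec I\cup\vec N)\cap\An(V)$ suffices for each $V\in\vec N$.
\end{proof}

\again{Proposition \ref{pro:relations}}{The weak laws give \MHP. AC2 for $\LL$ implies AC2 for \Def{13}, and thereby for \OHP\ and \Def{2}.}

\begin{proof}
(i) For the weak laws, AC2(b) implies that $\vec C$ contains no ancestor of $Y$, so $\vec C\gets\vec c$ can be dropped from AC2(a). Conversely, given a witness $\vec W$ for \MHP, take $\vec C=\emptyset$ and let $\vec N$ consist of all remaining variables.

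(ii) Every $\LL$-process is a process. Given AC2 for \Def{13}, the witness $(\vec W\gets\vec w^*,\vec C\gets\vec c)$ satisfies AC2(a) for \OHP, and it satisfies AC2(b) by Proposition \ref{pro:process}(i). Lastly, suppose that $(\vec X=\vec x',\vec W=\vec w^*)$ were strongly sufficient for $Y=y$ along some $\vec S\subseteq\vec N$. Setting $\vec C$ and $\vec N-\vec S$ to the values they have in the solution of AC2(a) reproduces that solution, in which $Y\neq y$. This is a contradiction.
\end{proof}

The next lemma is how we use the failure of AC2.

\begin{lemma}\label{lem:safe}
Suppose that $Y\notin\vec D$ and that $\vec D$ does not satisfy AC2 for $\LL$. Let $s$ be a state, and let $\vec P\subseteq\An(Y)$ include a law for $Y$. Suppose that each member of $\vec P$ belongs to $\vec D$, or is actual in $s$, or both obeys its equation in $s$ and has a law included in $\vec P$. Then $F_Y(s)=y$.
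\end{lemma}

\begin{proof}
Let $\vec W$ consist of the members of $\vec P-\vec D$ that are actual in $s$. Let $\vec N$ consist of $Y$ and the other members of $\vec P-\vec D$, and let $\vec C$ consist of all variables outside $\vec D\cup\vec W\cup\vec N$. Then $(\vec D\cup\vec W,\vec N)$ is an $\LL$-process. Set $\vec D$, $\vec W$, and $\vec C$ to their values in $s$. By induction the solution agrees with $s$ on $\An(Y)$, so it gives $Y$ the value $F_Y(s)$. Since AC2 fails, that value is $y$.
\end{proof}

\section*{Adding Variables}

\begin{lemma}\label{lem:stable}
If $\vec X$ satisfies AC2 for $\LL$ in $M$, and the refinement $M'$ respects $\LL$, then $\vec X$ satisfies AC2 for \Def{13} in $M'$.
\end{lemma}

\begin{proof}
Take $\vec W,\vec N,\vec C,\vec x',\vec c$ as in Definition \ref{def:ness}. For each $V\in\vec N$ choose a law $\vec S_V\subseteq\vec X\cup\vec W\cup\vec N$. By Proposition \ref{pro:process}(ii), $M'$ has a process $(\vec S_V,\vec N_V)$ in which $V$ is the only old member of $\vec N_V$. If $\vec N'$ is the union of the $\vec N_V$, then $(\vec X\cup\vec W,\vec N')$ is a process in $M'$.

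The solution $t$ of $M'$ under $(\vec X\gets\vec x',\vec W\gets\vec w^*,\vec C\gets\vec c)$ has $t(Y)\neq y$, since $M'$ is a refinement. It remains the solution if we also set the new variables outside $\vec N'$ to their values in $t$. This gives AC2(a).
\end{proof}

\again{Theorem \ref{thm:main}}{For $\vec K\subseteq\An(Y)$ the following are equivalent: (a) $\vec K$ meets every $\LL$-cause; (b) $\vec K$ is the set of old causes under \OHP\ in some refinement that respects $\LL$; (c) the same holds for all three HP definitions in one such refinement.}

\begin{proof}
Clearly (c) implies (b). Assume (b), and let $\vec X$ be an $\LL$-cause. By Lemma \ref{lem:stable} and Proposition \ref{pro:relations}, $\vec X$ satisfies AC2 for \OHP\ in the refinement. A minimal subset that does so is a singleton, and its member belongs to $\vec K$. This gives (a).

Now assume (a), and let $\vec D=\An(Y)-\vec K$. Then $\vec D$ does not satisfy AC2 for $\LL$, for otherwise it would include an $\LL$-cause. We first construct a refinement $M_1$ in which no member of $\vec D$ is a cause, and then extend it to a refinement $M_2$ in which all members of $\vec K$ are.

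\medskip\noindent{\em Step 1: the model $M_1$.}
List $\An(Y)\cup\{Y\}$ as $V_1,\ldots,V_m=Y$, with parents before children, and write $F_k$ for the equation of $V_k$ in $M$. Define
\[
r_k(s)=\sum\bigl\{2^{m-j}: V_j\in\An(V_k)\text{ and }s(V_j)\neq v_j^*\bigr\}.
\]
For each $k\leq m$ add a variable $R_k$ with range $\{0,\ldots,2^m\}$ and equation $R_k=r_k$. For a state $s$ of the enlarged set of variables we use the following terms, of which the last two are defined by simultaneous recursion on $k$.
\begin{itemize}
\item $R_k$ is {\em accurate} if $s(R_k)=r_k(s)$.
\item The state {\em lags} if $0<s(R_k)<r_k(s)$ for some $k$.
\item $V_k$ is {\em supported} if one of its laws consists of sound variables.
\item $V_k$ is {\em sound} if $V_k\in\vec D$, or if $V_k$ is actual, or if $R_k$ is accurate, $V_k$ is supported, and $s(V_k)=F_k(s)$.
\end{itemize}
Let
\[
G_k(s)=\begin{cases}
F_k(s)&\text{if $R_k$ is accurate,}\\
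v_k^*&\text{if $R_k$ is not accurate and $V_k$ is supported,}\\
\bar v_k&\text{otherwise.}
\end{cases}
\]
In $M_1$ the equation for $V_k$ with $k<m$ is $G_k$. The equation for $Y$ returns $y$ if the state lags, and $G_m$ otherwise. The remaining old variables keep their equations.

The equation for $V_k$ involves only $R_k$ and the pairs $V_j,R_j$ with $V_j\in\An(V_k)$. Thus $M_1$ is acyclic, and no old variable gains an old ancestor. Under an intervention on old variables all $R_k$ are accurate and the state does not lag, so the old equations apply. Hence $M_1$ is a refinement, and each $R_k$ has actual value $0$. If a law for $V_k$ is actual in $s$, then $V_k$ is supported and $F_k(s)=v_k^*$, so the new equation returns $v_k^*$. Hence $M_1$ respects $\LL$.

Applying Lemma \ref{lem:safe} to the set of sound ancestors of $Y$ gives, for all states $s$:
\begin{equation}\label{eq:sup}
\text{if $Y$ is supported in $s$, then $G_m(s)=y$.}
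\end{equation}

\medskip\noindent{\em Step 2: no member of $\vec D$ is an \OHP\ cause in $M_1$.}
Suppose that $V_i\in\vec D$ is one, with witness $J$ and contrast $v_i'$. Then $v_i'\neq v_i^*$, and $J$ does not set $Y$. Call $k$ {\em late} if $V_i\in\An(V_k)$. In particular, $m$ is late. We compare two states:
\begin{itemize}
\item $t$ is the solution under $J$ and $V_i\gets v_i'$;
\item $s$ is the solution under $J$, $V_i\gets v_i^*$, and $R_k\gets0$ for each late $k$ such that $J$ does not set $R_k$.
\end{itemize}
AC2(a) gives $t(Y)\neq y$, so $t$ does not lag. AC2(b) gives $s(Y)=y$.

If $k$ is not late, then $s$ and $t$ agree on $R_k$ and $r_k$, and also on $V_k$ unless $k=i$. In particular they agree on $V_j$ for $j<i$. Since $V_i$ is actual in $s$ but not in $t$, and $2^{m-i}>\sum_{i<j\leq m}2^{m-j}$, we have $r_k(s)<r_k(t)$ for each late $k$.

Let $k$ be late and $s(R_k)\neq0$. Then $J$ sets $R_k$, and because $t$ does not lag,
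\[
s(R_k)=t(R_k)\geq r_k(t)>r_k(s).
\]
Two things follow. First, $s$ does not lag: we have just covered the late indices, and on the others $s$ agrees with $t$. Second, if $k$ is late and $R_k$ is accurate in $s$, then $r_k(s)=0$. In that case all of $\An(V_k)$ is actual in $s$, so $V_k$ is supported and $F_k(s)=v_k^*$. Therefore, for each late $k$:
\begin{align}
&\text{if $G_k(s)=v_k^*$, then $V_k$ is supported in $s$;}\label{eq:a}\\
&\text{if $V_k\notin\vec D$ is sound in $s$, then $V_k$ is actual in $s$.}\label{eq:b}
\end{align}

I claim that each $V_k$ with $k<m$ that is sound in $s$ is sound in $t$. We use induction on $k$. The claim is trivial if $V_k\in\vec D$, which covers $k=i$. If $k\neq i$ is not late, then $s$ and $t$ agree on everything on which the soundness of $V_k$ depends. So let $k$ be late and $V_k\notin\vec D$. By (\ref{eq:b}), $V_k$ is actual in $s$. If $J$ sets $V_k$, then it is actual in $t$ too. If not, then $G_k(s)=v_k^*$, so by (\ref{eq:a}) $V_k$ is supported in $s$. By the induction hypothesis it is supported in $t$. Now $t(V_k)=G_k(t)$, which equals $F_k(t)$ if $R_k$ is accurate in $t$, and $v_k^*$ otherwise. In both cases $V_k$ is sound in $t$. This proves the claim.

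Since $s$ does not lag and $s(Y)=y$, (\ref{eq:a}) shows that $Y$ is supported in $s$. By the claim it is supported in $t$. Then (\ref{eq:sup}) gives $t(Y)=y$, a contradiction.

\medskip\noindent{\em Step 3: the model $M_2$.}
Add a variable $Y^\circ$ with the range and the equation that $Y$ has in $M_1$. Also add binary variables $B_1$ and $B_2$, where
\begin{itemize}
\item $B_1=1$ iff $Y^\circ=y$;
\item $B_2=1$ iff $Y^\circ=y$ and the first of $V_1,\ldots,V_{m-1}$ that is not actual, if there is one, lies outside $\vec K$.
\end{itemize}
The equation for $Y$ now returns $y$ if $B_1=1$ or $B_2=1$. Otherwise it returns $Y^\circ$ if $Y^\circ\neq y$, and $\bar y$ if $Y^\circ=y$. This gives $m+3=|\An(Y)|+4$ new variables in all.

Unless we intervene on $B_1$, $B_2$, or $Y$, we have $Y=Y^\circ$. So $M_2$ is a refinement. It respects $\LL$, because each law for $Y$ is strongly sufficient along $\{Y^\circ,B_1,Y\}$.

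Let $V\in\vec K$. Setting $V\gets\bar v$ and $B_1\gets0$ while holding $Y^\circ$ gives $B_2=0$, and so $Y=\bar y$. Thus $\{V,B_1\}$ satisfies AC2 for \MHP. The set $\{B_1\}$ does not, since changing $B_1$ while holding other variables leaves $B_2=1$. Hence $V$ is part of a \MHP\ cause, and counts as a cause under all three definitions.

It remains to show that no other old variable is an \OHP\ cause in $M_2$. This is clear outside $\An(Y)$. Suppose that $V_i\in\vec D$ is one, with witness $J$ and contrast $v_i'$. Let $t$ be the solution under $(J,V_i\gets v_i')$ and $s$ the solution under $(J,V_i\gets v_i^*)$. As $t(Y)\neq y=s(Y)$, the witness does not set $Y$, and it sets neither $B_1$ nor $B_2$ to $1$. So whenever we hold only variables other than $B_1$, $B_2$, and $Y$, we can have $Y=y$ only if $Y^\circ=y$. It follows that the restriction of $J$ to $V_1,\ldots,V_{m-1},R_1,\ldots,R_m,Y^\circ$ satisfies AC2(b) for $V_i$ in $M_1$, reading $Y^\circ$ as $Y$. By Step 2 it cannot also satisfy AC2(a), so $t(Y^\circ)=y$.

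Since $s(Y)=y$, one of $B_1$ and $B_2$ is not set by $J$ and has value $1$ in $s$. If it is $B_1$, then $t(B_1)=1$. Suppose it is $B_2$. The first $V_j$ that is not actual in $t$ is either $V_i$, or has $j<i$ and is then also the first that is not actual in $s$. Either way it lies outside $\vec K$, so $t(B_2)=1$. In both cases $t(Y)=y$, a contradiction.
\end{proof}

\again{Corollary \ref{cor:core}}{The $\LL$-causes are the minimal sets that contain an \OHP\ cause in every refinement that respects $\LL$.}

\begin{proof}
Every $\LL$-cause is included in $\An(Y)$, since its other members could be moved to $\vec W$. If $\vec X$ includes an $\LL$-cause, then it contains an \OHP\ cause in every such refinement, because (b) implies (a). If it includes none, then $\vec K=\An(Y)-\vec X$ satisfies (a), and (b) gives a refinement in which $\vec X$ contains no cause.
\end{proof}

\again{Proposition \ref{pro:plus}}{Clause (b) can be stated for any HP definition if causes are evaluated in $(M')^+$.}

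\begin{proof}
Let $M'$ respect $\LL$, and let $\vec X$ be an $\LL$-cause in $M$. Lemma \ref{lem:stable} gives $\vec W,\vec N,\vec C,\vec x',\vec c$ in $M'$. Put $J=(\vec X\gets\vec x,\vec W\gets\vec w^*,\vec C\gets\vec c)$. In $(M')^+$ we have $[\vec X\gets\vec x',H_J\gets1]Y\neq y$. On the other hand, by Proposition \ref{pro:process}(i) we have $Y=y$ under $H_J\gets1$, whichever other variables are held. So $\vec X\cup\{H_J\}$ includes a \MHP\ cause that meets $\vec X$. Hence for each HP definition, the variables of $M$ that count as causes satisfy (a).

Conversely, assume (a) and take $M'$ as in (c). The \MHP\ causes of $M'$ remain such in $(M')^+$, since holding the variables $H_J$ changes nothing. So all members of $\vec K$ count as causes. Now let a variable $V$ of $M$ be an \OHP\ cause in $(M')^+$. The values that its witness gives to the added variables enact some intervention on $M'$, possibly the empty one. Override this intervention with the rest of the witness, and remove $V$ from it. The result is a witness in $M'$, because each solution that AC2 then considers was also considered in $(M')^+$. Hence $V\in\vec K$.
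\end{proof}

\again{Proposition \ref{pro:kleene}}{\Def{2} and \Def{8} give the invariant \OHP\ causes of $M^\bot_X$ and $M^\bot$, respectively.}

\begin{proof}
By Corollary \ref{cor:core} it suffices to compare them with \Def{13} in those models. The processes $(\{X\}\cup\vec W,\vec N)$ are the same in $M$, $M^\bot$, and $M^\bot_X$. Fix one, with remaining variables $\vec C$, and fix a contrast $x'$. Let $\vec E=\vec e$ be $(X=x',\vec W=\vec w^*)$ if $x'\neq\bot$, and $\vec W=\vec w^*$ if $x'=\bot$.

Suppose that the solution $t$ under $(X\gets x',\vec W\gets\vec w^*,\vec C\gets\bot)$ has $t(Y)=y$. Let $\vec S=\{V\in\vec N:t(V)\neq\bot\}$. Each state of $M$ that agrees with $t$ on $\vec E\cup\vec S$ is a completion of $t$, so the members of $\vec S$ obey their equations in it. Hence $\vec E=\vec e$ is strongly sufficient for $Y=y$ along $\vec S$ in $M$.

Conversely, suppose that it is strongly sufficient along some $\vec S\subseteq\vec N$, with values $\vec s$. Then the members of $\vec S$ obey their equations in each state of $M$ that agrees with $\vec e$ and $\vec s$. By induction, the enlarged model gives $\vec S=\vec s$ under $\vec E\gets\vec e$, whatever the values of the variables outside $\vec E\cup\vec S$.

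Letting $x'$ range over the ordinary values gives the result for \Def{2}. Taking $x'=\bot$ gives it for \Def{8}, as the last paragraph then covers all values of $X$.
\end{proof}

\section*{Three Principles}

We prove the proposition first, since the theorem uses its construction.

\again{Proposition \ref{pro:backup}}{An event that is not a \Def{13} cause can be removed as an HP cause by naming backups.}

\begin{proof}
We use the strong laws. In a state $s$, call $V$ {\em supported} if one of its laws consists of sound variables. Call $V$ {\em sound} if $V=X$, or $V$ is actual, or $V$ is supported and obeys its equation from $M$. Define
\[
F^-_V(s)=\begin{cases}\bar v&\text{if $F_V(s)=v^*$ and $V$ is not supported in $s$,}\\ F_V(s)&\text{otherwise.}\end{cases}
\]
This depends only on $\An(V)$. It differs from $F_V$ only on idle backups, because a law that is actual provides support.

For each $V$ and each non-actual setting $\tau$ of a subset of $\An(V)$ that guarantees $F_V=v^*$, add a binary variable $B_{V,\tau}$ that is $1$ iff $\tau$ obtains. Its actual value is $0$. Let $V=v^*$ if some $B_{V,\tau}$ is $1$, and $V=F_V^-$ otherwise.

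This is a refinement. Indeed, suppose that the $B_{V,\tau}$ obey their equations in $s$. If $F_V(s)\neq v^*$, then they are all $0$ and $F_V^-(s)=F_V(s)$. If $F_V(s)=v^*$, then either $\An(V)$ is actual and $V$ is supported, or the setting of $\An(V)$ in $s$ is one of the $\tau$. The refinement is faithful, because a law that is actual gives $V=v^*$ whatever the values of the new variables.

Let $J$ be any intervention that does not set $X$, and let $x'$ be any value. Let $t$ be the solution under $(J,X\gets x')$. Let $s$ be the solution under $(J,X\gets x)$ when all new variables not set by $J$ are held. We show that
\begin{equation}\label{eq:backup}
\text{if $s(Y)=y$, then $t(Y)=y$.}
\end{equation}
This excludes every witness for \OHP, and so proves the proposition.

Since $X$ is actual in $s$, an induction shows that each variable that is sound in $s$ is actual in $s$. Call an old $V\neq X$ {\em pinned} if $J$ sets it or sets some $B_{V,\tau}$ to $1$. Pinned variables have the same value in $s$ and $t$. We show by induction that each old $V$ that is actual in $s$ is sound in $t$, and is supported in $t$ unless it is $X$ or pinned. Only the case where it is neither needs an argument. Then $F^-_V(s)=v^*$, so $V$ has a law whose members are sound in $s$. They are actual in $s$, and hence sound in $t$. So $V$ is supported in $t$, and $t(V)$ is either $v^*$ or $F_V(t)$. Thus $V$ is sound in $t$.

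Now let $s(Y)=y$. If $Y$ is pinned, we are done. If not, it is supported in $t$, and $t(Y)$ is either $y$ or $F_Y(t)$. The latter is $y$ as well, by Lemma \ref{lem:safe} with $\vec D=\{X\}$.
\end{proof}

\again{Theorem \ref{thm:unique}}{The last two principles make \Def{13} necessary for causation. All three together characterize it, and no two of them do.}

\begin{proof}
Suppose that $X=x$ is not a \Def{13} cause of $Y=y$, and let $M^-$ have the equations $F_V^-$ above. It behaves like the refinement above with all new variables set to $0$. So by (\ref{eq:backup}), $Y=y$ does not depend on $X=x$ under any intervention in $M^-$. By {\bf Strong Counterfactuality} $X=x$ is not a cause in $M^-$, and by {\bf Idle Backups} it is not a cause in $M$.

Next, the hypothesis of {\bf Quasi-Dependence} can be met iff $X=x$ is a \Def{13} cause. Given Definition \ref{def:ness}, let $\tilde M$ be the result of the intervention $(X\gets x,\vec W\gets\vec w^*,\vec C\gets\vec c)$. Given $\tilde M$, let $\vec W=\vec I-\{X\}$, and let $\vec c$ be the values that the variables outside $\vec I\cup\vec N$ take in $\tilde M$ under $X\gets x'$. So only \Def{13} can satisfy all three principles, and it satisfies the first. It satisfies the second because it implies \OHP.

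For the third, let $M^-$ be any model as in {\bf Idle Backups}. It has the same actual values as $M$. A set of actual values guarantees that the equation for $V$ returns $v^*$ in $M^-$ iff it does so in $M$, so the two models have the same processes. Let $t$ be the solution in AC2(a) for $M$, and move the members of $\vec N$ that are actual in $t$ to $\vec W$. We still have a process for $Y$. Each $V$ left in $\vec N$ has $F_V(t)\neq v^*$, so $t$ is not an idle backup for it. Hence $t$ is also the solution in $M^-$, and AC2 holds there.

Lastly, we drop one principle at a time. \OHP\ satisfies the first two, and differs from \Def{13} on Example \ref{ex:gun}. Being a singleton \MHP\ cause satisfies the last two, by the argument just given, and differs from \Def{13} on $Y=X\lor A$ with $X=A=1$. \Def{8} satisfies the first because \Def{13} implies it, and the third because its verdicts depend only on which processes there are. It differs from \Def{13} on $X$ and $Y$ in Example \ref{ex:two}.
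\end{proof}

\section*{Wright's Definition}

\again{Theorem \ref{thm:wright}}{There is a model $M^\natural$ on which all six definitions give the Wright causes of $M$, in all contexts and for all effects.}

\begin{proof}
{\em Step 1: the model.} Roots and variables with a constant equation are left alone. For any other $V$, let $a_0,\ldots,a_d$ be the values that $F_V$ attains, so $d\geq1$. Fix $k\in\{1,\ldots,d\}$. Let $S$ range over the prime conditions that yield one of $a_k,\ldots,a_d$, and $T$ over those that yield one of $a_0,\ldots,a_{k-1}$. Any $S$ and $T$ are incompatible, so they give different values to some parent. Let $\ell_{S,T}$ be the atom of $T$ for one such parent.\footnote{Building a formula out of such conflicts is an idea of \cite{kw}. The occurrences of $\varphi$ serve to keep unwanted subformulas inactive.} Put $\varphi=\bigvee_T T$, and
\[
E_k=\bigvee_S\Bigl[(S\lor\varphi)\land\bigwedge_T\bigl((\lnot T\land\varphi)\lor\lnot\ell_{S,T}\bigr)\Bigr].
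\]
Call the expressions in square brackets {\em terms}, and the conjuncts indexed by $T$ {\em clauses}. Give each occurrence of a subformula of each $E_k$ its own binary variable. Its {\em inputs} are the variables for its immediate subformulas, except that the input of an atom $P=p$ is the old variable $P$. The equation for $V$ becomes $V=a_{E_1+\cdots+E_d}$, with inputs $E_1,\ldots,E_d$. Note that each new variable has exactly one child.

Given a context, the {\em active} inputs of a true disjunction are its true inputs, and those of a false conjunction are its false inputs. For any other variable all inputs are active. An {\em active path} is a path along active inputs.

Each setting of the parents of $V$ makes some $S$ or some $T$ true, but not both. We consider the two cases.
\begin{itemize}
\item Some $S$ is true. Then $\varphi$ is false. The term of a false $S$ is false. The term of a true $S$ is true, since all of its $\ell_{S,T}$ are false. So $E_k=1$. Within a true term, the only active input of $S\lor\varphi$ is $S$, and the only active input of a clause is $\lnot\ell_{S,T}$, whose variable occurs in $S$.
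\item Some $T$ is true. Then $\varphi$ and each $S\lor\varphi$ are true, and a clause is false iff its $T$ is true. So all terms are false and $E_k=0$. Within a term, active paths come only from the false clauses. Within such a clause they come from $\lnot T$ and $\lnot\ell_{S,T}$, and not from $\varphi$.
\end{itemize}
It follows that the new equations compute $F_V$, so $M^\natural$ is a refinement. It is faithful: a true $S$ by itself fixes its conjunction, $S\lor\varphi$, the subformulas $\ell_{S,T}$ and $\lnot\ell_{S,T}$, the clauses of its term, that term, and $E_k$, one after the other. Likewise a true $T$ fixes one clause of every term, and thereby $E_k$. So a true prime condition fixes all $E_k$, and hence $V$.

It also follows that there is an active path from a parent $P$ to $V$ through new variables iff $P$ occurs in a true prime condition for $V$, and that such a path can be chosen to leave $P$ through a true atom. Hence $X$ is a Wright cause of $Y$ iff there is an active path from $X$ to $Y$. By the implications between the six definitions, the next two steps complete the proof.

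\medskip\noindent{\em Step 2: given an active path, $X$ counts as a cause under \Def{13} and \MHP.}
Choose the path so that it leaves each old variable through a true atom. Let $\vec N$ consist of its members other than $X$. A {\em side input} is an input of a member of $\vec N$ other than its predecessor on the path. Side inputs are new variables, so each has just one child and lies off the path. Let $\vec C_0$ consist of the side inputs of the true disjunctions and false conjunctions in $\vec N$, and let $\vec W$ consist of the other side inputs. Then $(\{X\}\cup\vec W,\vec N)$ is a process.

Hold $\vec W$, set the members of $\vec C_0$ to $0$ at disjunctions and to $1$ at conjunctions, and set $X\gets\bar x$. Now each variable on the path changes its value because its predecessor does, whatever the values of the remaining variables. So $Y\neq y$, and $X=x$ is a \Def{13} cause.

This also shows that $\{X\}\cup\vec C_0$ satisfies AC2 for \MHP. No subset of $\vec C_0$ does. For if we change members of $\vec C_0$ while holding other variables, then by induction everything outside $\vec C_0$ stays actual, since the child of a member of $\vec C_0$ is kept actual by its predecessor on the path. So $X$ is part of a \MHP\ cause.

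\medskip\noindent{\em Step 3: without an active path, $X$ is not a cause under \OHP\ or \Def{8}.}
Let $\vec Q$ consist of $Y$ and all variables that have an active path to $Y$, and assume that $X\notin\vec Q$.

Suppose that $J$ is a witness for \OHP, and let $t$ be the solution in AC2(a). Let $\vec Z$ consist of the variables other than $X$ that are not set by $J$ and that either lie outside $\vec Q$ or are actual in $t$. Let $s$ be the solution under $(J,X\gets x,\vec Z\gets\vec z^*)$. We show by induction that $s$ and $t$ agree on $\vec Q$. This gives $s(Y)\neq y$, contradicting AC2(b).

The claim is clear for members of $\vec Q$ that are set by $J$ or lie in $\vec Z$. Any other $V\in\vec Q$ obeys its equation in both states and is not actual in $t$. Its active inputs belong to $\vec Q$, so we are done if all of its inputs are active. Otherwise, say that $V$ is an actually true disjunction; the case of a false conjunction is dual. Then all inputs of $V$ are $0$ in $t$. The active ones are $0$ in $s$ by the induction hypothesis. An inactive one is a new variable outside $\vec Q$ with actual value $0$, so it is either set to $0$ by $J$ or held at $0$. Hence $s(V)=0=t(V)$.

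Lastly, let $(\{X\}\cup\vec W,\vec N)$ be any process for $Y$. In $M^\natural$, a set that suffices for a variable still does so when we keep only the active inputs of that variable. So each member of $\vec N\cap\vec Q$ has a law included in $(\vec W\cup\vec N)\cap\vec Q$, and $(\vec W,\vec N\cap\vec Q)$ is a process for $Y$. By Proposition \ref{pro:process}(ii), the necessity condition of \Def{8} fails.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Beckers(2021a)]{beckers} Beckers, S. (2021a). Causal sufficiency and actual causation. {\em Journal of Philosophical Logic} 50, 1341--1374.

\bibitem[Beckers(2021b)]{cness} Beckers, S. (2021b). The counterfactual NESS definition of causation. In {\em Proceedings of AAAI} 35, 6210--6217.

\bibitem[Beckers(2021c)]{equivalent} Beckers, S. (2021c). Equivalent causal models. In {\em Proceedings of AAAI} 35. arXiv:2012.05603.

\bibitem[Beckers(2025)]{nondet} Beckers, S. (2025). Actual causation and nondeterministic causal models. In {\em Proceedings of CLeaR}, PMLR 275, 514--532.

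\bibitem[Caltais et~al.(2026)]{caltais} Caltais, G., Lopuha\"a-Zwakenberg, M., and Stoelinga, M. (2026). Actual causality in fault trees. arXiv:2607.01840.

\bibitem[Du and Chen(2026)]{duchen} Du, Z. and Chen, Y. (2026). AUDITA: certified auditing and causal attribution of adverse outcomes in autonomous multi-agent systems. arXiv:2608.22160.

\bibitem[Gallow(2021)]{gallow} Gallow, J.~D. (2021). A model-invariant theory of causation. {\em Philosophical Review} 130, 45--96.

\bibitem[Hall(2004)]{hall} Hall, N. (2004). Two concepts of causation. In J. Collins, N. Hall, and L.~A. Paul (eds.), {\em Causation and Counterfactuals}. MIT Press.

\bibitem[Halpern(2008)]{halpern08} Halpern, J.~Y. (2008). Defaults and normality in causal structures. In {\em Proceedings of KR 2008}.

\bibitem[Halpern(2015)]{halpern15} Halpern, J.~Y. (2015). A modification of the Halpern-Pearl definition of causality. In {\em Proceedings of IJCAI 2015}.

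\bibitem[Halpern(2016a)]{book} Halpern, J.~Y. (2016a). {\em Actual Causality}. MIT Press.

\bibitem[Halpern(2016b)]{stability} Halpern, J.~Y. (2016b). Appropriate causal models and the stability of causation. {\em Review of Symbolic Logic} 9, 76--102.

\bibitem[Halpern and Pearl(2001)]{hp01} Halpern, J.~Y. and Pearl, J. (2001). Causes and explanations: a structural-model approach. Part I: Causes. In {\em Proceedings of UAI 2001}, 194--202.

\bibitem[Halpern and Pearl(2005)]{hp05} Halpern, J.~Y. and Pearl, J. (2005). Causes and explanations: a structural-model approach. Part I: Causes. {\em British Journal for the Philosophy of Science} 56, 843--887.

\bibitem[Karchmer and Wigderson(1990)]{kw} Karchmer, M. and Wigderson, A. (1990). Monotone circuits for connectivity require super-logarithmic depth. {\em SIAM Journal on Discrete Mathematics} 3, 255--265.

\bibitem[Kleene(1952)]{kleene} Kleene, S.~C. (1952). {\em Introduction to Metamathematics}. North-Holland.

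\bibitem[K\"unnemann(2017)]{kunnemann} K\"unnemann, R. (2017). Sufficient and necessary causation are dual. arXiv:1710.09102.

\bibitem[Lewis(1986)]{lewis} Lewis, D. (1986). Postscripts to ``Causation''. In {\em Philosophical Papers}, Vol.~II. Oxford University Press.

\bibitem[Pearl(2000)]{pearl} Pearl, J. (2000). {\em Causality: Models, Reasoning, and Inference}. Cambridge University Press.

\bibitem[Wright(1988)]{wright88} Wright, R.~W. (1988). Causation, responsibility, risk, probability, naked statistics, and proof. {\em Iowa Law Review} 73, 1001--1077.

\bibitem[Wright(2011)]{wright11} Wright, R.~W. (2011). The NESS account of natural causation: a response to criticisms. In R. Goldberg (ed.), {\em Perspectives on Causation}, 285--322. Hart Publishing.

\end{thebibliography}

\end{document}
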